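# The exact threshold for model selection of high-dimensional Gaussian DAGs under compatible priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Directed Acyclic Graph (DAG) models describe the conditional independencies among many variables, and observational data identify them only up to Markov equivalence. Peluso and Consonni constructed DAG-Wishart priors that give equivalent DAGs the same marginal likelihood, and studied their consistency among graphs of bounded in-degree. We determine how much signal these priors need when the ordering of the variables is unknown and all DAGs compete. Let there be $n$ observations on $p\ge n$ variables, let the true DAG have at most $s$ edges, and let $\lambda$ be its restricted strong faithfulness constant. Under sparsity and eigenvalue conditions, the posterior on equivalence classes concentrates on the true class once $\sqrt n\,\lambda$ exceeds $2\sqrt{\log p}+\sqrt{2\log s}$ by an arbitrarily small fixed proportion. Below this value every method fails, even if it is given the ordering. For graphs of bounded or slowly growing degree, the fractional Bayes factor attains the same threshold.

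**MSC2020 subject classifications:** Primary 62F15; secondary 62H22, 62C20.

**Keywords and phrases:** DAG-Wishart prior, faithfulness, Markov equivalence class, sharp threshold, structural learning.

## 1. Introduction

In genomics and other fields, one often wants to learn how variables depend on each other from fewer observations than there are variables. Gaussian DAG models are a standard tool for this purpose. A Bayesian analysis compares them through their marginal likelihoods, and the parameter priors are called *compatible* if Markov equivalent DAGs receive the same marginal likelihood. Geiger and Heckerman (2002) gave a general construction of such priors. Peluso and Consonni (2020) carried it out within the DAG-Wishart family of Ben-David et al. (2015). Their Proposition 3.5 states that, among DAGs of bounded in-degree, the largest posterior odds of a DAG outside the true class tend to zero. Its proof rests on Cao, Khare and Ghosh (2019), who, like Lee, Lee and Lin (2019), fix the ordering of the variables.

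For an unknown ordering, the closest result is due to Zhou and Chang (2023). They prove that an empirical Bayes posterior concentrates on the true class. They restrict the in-degree and out-degree of the competing graphs, and impose a beta-min condition for every ordering, with squared signals of order $d\log p/n$ for in-degree bound $d$. Frequentist guarantees were obtained by Kalisch and Bühlmann (2007), van de Geer and Bühlmann (2013), and Nandy, Hauser and Maathuis (2018). Under faithfulness, the optimal sample size is known up to a constant factor for polytrees and polyforests (Wang et al., 2024; Gao, Wang and Aragam, 2025). We know of no earlier result that identifies the constant for DAGs with unknown ordering.

This paper adds three things.

1. Under the compatible prior, the *sum* of the posterior odds of all wrong classes tends to zero. The competing DAGs are unrestricted, and the true in-degree may grow.
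2. The signal strength required is optimal, including its constant. It is attained by a graph prior that depends only on $n$, $p$ and an arbitrarily small slack parameter.
3. For sparse graphs the same holds for the fractional Bayes factor, whose consistency was conjectured by Peluso and Consonni (2020, Section 5).

Section 2 fixes notation. Section 3 begins with an example showing that a faithfulness condition is needed, and then states the results. Section 4 discusses their limits, and the Appendix contains the proofs.

## 2. Compatible DAG-Wishart prior and equivalence classes

Let $\mathcal D$ be a DAG on $V=\{1,\dots,p\}$, with $|\mathcal D|$ edges and parent sets $pa_j(\mathcal D)$. A path $i-l-k$ is an *unshielded triple* if its ends $i,k$ are not adjacent. Its *status* is collider if $i\to l\leftarrow k$, and non-collider otherwise. Two DAGs are Markov equivalent exactly when they have the same skeleton and their unshielded triples have the same statuses (Verma and Pearl, 1991). We write $[\mathcal D]$ for the class of $\mathcal D$. An edge $i\to j$ is *covered* if $pa_j=pa_i\cup\{i\}$. Reversing it yields an equivalent DAG (Chickering, 1995).

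The rows of the $n\times p$ data matrix $Y$ are independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ Markov with respect to the true DAG $\mathcal D_0$. Their law is $\bar P$, with expectation $\bar E$. We write $Y_j$ and $Y_A$ for columns of $Y$, and put $\hat\Sigma=Y^\top Y/n$. Schur complements are written $\Sigma_{j|A}=\Sigma_{jj}-\Sigma_{jA}\Sigma_A^{-1}\Sigma_{Aj}$. The partial correlations computed from $\Sigma$ and $\hat\Sigma$ are $\rho_{ik|A}$ and $\hat\rho_{ik|A}$.

The compatible prior has a positive definite hyperparameter $U$ and a scalar $\nu>0$, which is $a-p+1$ in the notation of Peluso and Consonni. The regressions of the nodes on their parents are a priori independent. For node $j$ with parent set $A$, putting $\alpha=\nu+|A|$,

$$\sigma_j^2\sim \mathrm{InvGamma}(\alpha/2,\;U_{j|A}/2),\qquad \beta_j\mid\sigma_j^2\sim N(U_A^{-1}U_{Aj},\;\sigma_j^2U_A^{-1}).$$

With $\tilde U=U+n\hat\Sigma$, the marginal likelihood is $m(Y|\mathcal D)=\prod_j m(j|pa_j(\mathcal D))$, where

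$$m(j|A)=\pi^{-n/2}\,\frac{\Gamma(\frac{\alpha+n}2)}{\Gamma(\frac\alpha2)}\,\frac{|U_A|^{1/2}}{|\tilde U_A|^{1/2}}\,\frac{U_{j|A}^{\alpha/2}}{\tilde U_{j|A}^{(\alpha+n)/2}}.\tag{1}$$

Expression (1) is the ratio of the values of a single set function at $A\cup\{j\}$ and at $A$. Hence $m(Y|\mathcal D)$ is unchanged by covered reversals, and is constant on classes (Peluso and Consonni, 2020, Proposition 3.5).

We give each edge prior odds $w>0$ and define

$$R(\mathcal D)=w^{|\mathcal D|-|\mathcal D_0|}\,\frac{m(Y|\mathcal D)}{m(Y|\mathcal D_0)},\qquad t=\log\frac{\sqrt n}{w}.$$

The function $R$ is constant on classes. It gives the posterior odds against the truth, both for the prior $\pi(\mathcal D)\propto w^{|\mathcal D|}$ on DAGs and for the prior $\pi([\mathcal D])\propto w^{|\mathcal D|}$ on classes. The number $t$ is the effective penalty per edge.

## 3. Model selection with unknown ordering

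### 3.1. A three-node example

Let $e_1,e_2,e_3$ be independent standard normal variables, and let
$$y_1=e_1,\qquad y_2=y_1+e_2,\qquad y_3=y_2-y_1+e_3.$$
The true DAG is complete, and its coefficients are $\pm1$. Since $y_1$ and $y_3$ are independent, the law is also Markov with respect to $\mathcal D:1\to2\leftarrow3$. By compatibility and (1),
$$R(\mathcal D)=\frac{m(3|\emptyset)}{w\,m(3|\{1\})},$$
which is of order $\sqrt n/w$ in probability. It diverges for every choice of $w\le1$, and appending independent variables changes nothing.

Thus conditions on the eigenvalues and on the true coefficients, which suffice for a known ordering, do not suffice here. If the maximum in Proposition 3.5 of Peluso and Consonni ranges over all orderings, a condition excluding such cancellations must be added.

### 3.2. Consistency over all equivalence classes

All quantities may depend on $n$. Put $\ell=\log\max(p,n)$.

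**(A1)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The DAG $\mathcal D_0$ has at most $s$ edges, in-degree at most $d$ and total degree at most $\Delta$, where $1\le d\le\Delta\le p$ and $1\le s\le dp$.

**(A2)** For some $\lambda\in(0,1)$, we have $|\rho_{ik|A}|\ge\lambda$ whenever $A\subseteq V\setminus\{i,k\}$ and one of the following holds in $\mathcal D_0$:

- $i$ and $k$ are adjacent;
- there is an unshielded collider $i-l-k$ with $l\in A$;
- there is an unshielded non-collider $i-l-k$ with $l\notin A$.

**(A3)** The number $\nu$ and the eigenvalues of $U$ stay in a fixed compact subset of $(0,\infty)$, and $d^2\ell/n\to0$.

Condition (A2) is the quantitative form of adjacency and orientation faithfulness (Ramsey, Spirtes and Zhang, 2006; compare Uhler et al., 2013, Definition 1.4). It is weaker than $\lambda$-strong faithfulness, since it says nothing about nodes at distance three or more. Define

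$$h=d^2\log(\kappa\Delta\ell)+d\kappa .$$

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$ and assume (A1)–(A3). There is a constant $C_0$, depending only on $\varepsilon$ and the compact set in (A3), such that if*

$$t\ge\max\{(2+\varepsilon)\ell,\;C_0h\}\qquad\text{and}\qquad \sqrt n\,\lambda\ge(1+\varepsilon)\sqrt{2t}+\sqrt{2\log s},\tag{2}$$

*then, summing over all Markov equivalence classes on $V$,*

$$\sum_{[\mathcal D]\ne[\mathcal D_0]}R(\mathcal D)\xrightarrow{\bar P}0 .$$

*Consequently:*

*i) under the prior on DAGs, $\max_{\mathcal D\notin[\mathcal D_0]}\pi(\mathcal D|Y)/\pi(\mathcal D_0|Y)\xrightarrow{\bar P}0$;*

*ii) under the prior on classes, $\pi([\mathcal D_0]\,|\,Y)\xrightarrow{\bar P}1$.*

The proof is in the Appendix. Part i) is the conclusion of Peluso and Consonni without their bound on the in-degree. Their graph prior has $t\sim n\eta_n$, where $\eta_n=d(\log p/n)^{1/(2+k)}$ for some $k>0$, whereas the theorem allows $t$ of order $\log p$. In particular, if $p\ge n$ and $d,\kappa$ are bounded, a sample size of order $\lambda^{-2}\log p$ satisfies (2) for a suitable $w$, whatever the out-degrees of $\mathcal D_0$.

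The proof has three steps.

1. We restore missing true edges to a competing DAG, as in the greedy arguments of Chickering (2002) and Zhou and Chang (2023). A localization lemma shows that uniformity over conditioning sets does not cost the usual factor $p^d$.
2. We link the resulting DAG to $\mathcal D_0$ by covered reversals and a number of other moves controlled by its errors. This is a quantitative form of the argument of Chickering (1995).
3. We change the probability measure along this sequence, paying nothing for covered reversals. The step combines the testing argument of Schwartz (1965) with a bound on maximized likelihoods in the spirit of Shtarkov (1987).

### 3.3. The exact threshold

Let

$$\lambda_*=\frac{2\sqrt{\log p}+\sqrt{2\log s}}{\sqrt n}.$$

The following lower bound adapts a standard argument for sparse normal means, where a threshold of the same shape occurs (Butucea et al., 2018).

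**Proposition 3.2.** *Fix $\varepsilon\in(0,1)$. Let $p\to\infty$, $\log p=o(n)$, $1\le s\le p/4$ and $0<\lambda\le(1-\varepsilon)\lambda_*$. Draw $\mathcal D_0$ uniformly among the graphs made of $s$ disjoint edges, directed according to a known ordering. Let $\Sigma$ have unit diagonal, entries $\lambda$ on these edges, and zeros elsewhere. Then every estimator recovers $[\mathcal D_0]$ with probability tending to zero.*

The proof is in the Appendix. For large $n$ these laws satisfy (A2), and (A1) with $d=\Delta=1$ and $\kappa=2$.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$. Assume (A3), $p\ge n$, $\kappa\ge2$ and $h=o(\log p)$. Let $\mathcal P$ be the family of pairs $(\mathcal D_0,\Sigma)$ satisfying (A1) and (A2).*

*i) If $\lambda\ge(1+2\varepsilon)\lambda_*$, the conclusions of Theorem 3.1 hold uniformly over $\mathcal P$ with $w=\sqrt n\,p^{-2-\varepsilon}$.*

*ii) If $\lambda\le(1-\varepsilon)\lambda_*$, the maximal error probability over $\mathcal P$ of any estimator of $[\mathcal D_0]$ tends to one.*

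*Proof.* In i), $t=(2+\varepsilon)\log p$ and $(1+\varepsilon)\sqrt{1+\varepsilon/2}\le1+2\varepsilon$, so (2) holds for large $n$. Uniformity follows because the theorem applies to every sequence in $\mathcal P$. For ii), apply Proposition 3.2 with $\varepsilon/2$ and $\min(s,\lfloor p/4\rfloor)$ edges. This changes $\lambda_*$ by a factor $1+o(1)$, since $s\le dp$ and $\log d=o(\log p)$. □

When $s$ is of order $p$, the critical sample size is therefore

$$n=(6+4\sqrt2)\,\frac{\log p}{\lambda^2}.$$

The lower bound assumes that the ordering is known, and the upper bound does not. So, to first order, knowing the ordering does not reduce the minimax sample size.

### 3.4. Fractional Bayes factor

Start from the default prior proportional to $|\Omega|^{-1}$ on the precision matrix, and train it with a fraction $n_0/n$ of the likelihood. The resulting factors $m_F(j|A)$ are given by (1) with $(\nu,U,n,\tilde U)$ replaced by $(n_0,n_0\hat\Sigma,n-n_0,n\hat\Sigma)$; see Consonni and La Rocca (2012). They exist only for $|A|<n$, so the model space must be restricted.

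**Proposition 3.4.** *Let $\Delta=d$ and $1\le n_0\le d$, and restrict the model space to DAGs of in-degree at most $d$. Then Theorem 3.1 and Corollary 3.3 hold with $m_F$ in place of $m$.*

The proof is in the Appendix.

## 4. Discussion

With edge odds slightly below $\sqrt n/p^2$, the compatible DAG-Wishart prior recovers the true class at the smallest signal strength at which uniform recovery is possible. It needs no ordering, no degree constraint, and no knowledge of $s$, $d$, $\Delta$, $\kappa$ or $\lambda$.

The constant is shown to be exact only when $p\ge n$, $d^2\log p=o(n)$ and $h=o(\log p)$. For bounded $\kappa$, the last condition allows total degree $o(\sqrt{\log p/\log\log p})$, or bounded in-degree with hubs of degree $p^{o(1)}$. Outside this range Theorem 3.1 is only a sufficient condition. Concentration of the whole posterior is proved for the prior on classes; for the prior on DAGs we obtain ratio consistency. The numerical constants in the proof are large, so the results are asymptotic, and we make no claim about the cost of computing the posterior. The threshold for fixed $\lambda$, where $n$ is of order $\log p$, is not determined here.

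## Appendix

Until the proof of Proposition 3.2 we work under the hypotheses of Theorem 3.1, with $n$ large. The letter $C$ denotes constants that depend only on the compact set in (A3), and $C_0$ is chosen last. Note that $t\to\infty$, and that

$$p\le e^{t/2},\qquad s\le e^t,\qquad \sqrt n\le e^{t/4},\qquad w\le e^{-3t/4}.\tag{3}$$

Decreasing $\lambda$ preserves (A2), so we assume equality in the second condition of (2). Put
$$K=800,\qquad k_0=10^7d,\qquad M=(K+2)k_0 .$$
A pair of nodes is a *true edge* if it is adjacent in $\mathcal D_0$, regardless of direction. Other edges are *false*. Distances are measured in the skeleton of $\mathcal D_0$.

### A.1. Local approximations

The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). A union bound shows that, with $\eta=C\sqrt{d\ell/n}\to0$, the event

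$$E_1=\{(1-\eta)\Sigma_F\preceq\hat\Sigma_F\preceq(1+\eta)\Sigma_F\ \text{ for all } |F|\le M\}$$

has probability tending to one. Write $\|\xi\|_\Sigma^2=\xi^\top\Sigma\xi$ and $\Xi=\hat\Sigma-\Sigma$. On $E_1$ we have $|\xi^\top\Xi\zeta|\le\eta\|\xi\|_\Sigma\|\zeta\|_\Sigma$ whenever $\xi$ and $\zeta$ are jointly supported on at most $M$ coordinates.

A *kernel* $\phi(Y_j|Y_A)$ is the density of $N_n(Y_A\beta,\sigma^2I)$ at $Y_j$, for fixed $\beta$ and $\sigma^2>0$. Its maximum over $(\beta,\sigma^2)$ is $L(j|A)=(2\pi e\hat\Sigma_{j|A})^{-n/2}$.

**Lemma A.1.** *Let $|A|<M$.*

*i) On $E_1$, $\ \big|\log m(j|A)-\log L(j|A)+\tfrac{|A|+1}2\log n\big|\le Ch/d$.*

*ii) There is a nonrandom probability measure $\Pi_{j,A}$ on kernels such that, on $E_1$,*
$$L(j|A)\le e^{Ch/d}\int\phi(Y_j|Y_A)\,d\Pi_{j,A}(\phi).$$

*Proof.* i) Let $F=A\cup\{j\}$. On $E_1$ the eigenvalues of $\hat\Sigma_F$ lie in $[1/(2\kappa),2\kappa]$, so $n\hat\Sigma_F\preceq\tilde U_F\preceq(n+C\kappa)\hat\Sigma_F$. Hence
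$$\log\tilde U_{j|A}=\log(n\hat\Sigma_{j|A})+O(\kappa/n),\qquad \log|\tilde U_A|=|A|\log n+O(\kappa+d\log2\kappa).$$
Stirling's formula gives $\log\Gamma(\frac{\alpha+n}2)=\frac{\alpha+n-1}2\log\frac n2-\frac n2+O(d)$. Substitution in (1) leaves an error $O(\kappa+d\log(2d\kappa))=O(h/d)$.

ii) Let $(\beta,\sigma^2)$ be the population regression parameters. On $E_1$ the maximizer satisfies $\|\hat\beta-\beta\|_\Sigma\le2\eta\sigma$ and $|\hat\sigma^2/\sigma^2-1|\le\eta$. Take a net of this region with precision $\sigma/\sqrt n$ for the coefficients and $\sigma^2/\sqrt n$ for the variance. It has at most $(C\eta\sqrt n)^{|A|+1}\le e^{Ch/d}$ points. At a net point $(\beta',\tau^2)$ within this precision of the maximizer, the loss in log-likelihood is
$$\frac n2\Big\{\log\frac{\tau^2}{\hat\sigma^2}+\frac{\hat\sigma^2}{\tau^2}-1+\frac{(\beta'-\hat\beta)^\top\hat\Sigma_A(\beta'-\hat\beta)}{\tau^2}\Big\}\le C.$$
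Let $\Pi_{j,A}$ be uniform on the net. □

**Lemma A.2.** *There are variables $Z_{ik}=Z_{ki}\ge0$ with $\bar P(Z_{ik}>x,\,E_1)\le e^{Ch-x^2/2}$ for all $x\ge0$, such that on $E_1$, for all $i,k$ and all $|A|\le M-2$,*
$$\sqrt n\,|\hat\rho_{ik|A}|\ge(1-o(1))\sqrt n\,|\rho_{ik|A}|-(1+o(1))Z_{ik}-o(\sqrt\ell).$$
*The $o(\cdot)$ terms are deterministic and uniform.*

*Proof.* Let $\xi,\zeta$ be the coefficient vectors of the population residuals of variables $i,k$ given $A$, scaled to unit $\Sigma$-norm. Then $\rho:=\rho_{ik|A}=\xi^\top\Sigma\zeta$. Both vectors are $\Sigma$-orthogonal to the space of vectors supported on $A$. On $E_1$, their $\hat\Sigma$-projections on that space therefore have squared $\hat\Sigma$-norm at most $\eta^2/(1-\eta)$. It follows that

$$(1+\eta)|\hat\rho_{ik|A}|\ge|\rho|-|\xi^\top\Xi\zeta|-2\eta^2.\tag{4}$$

By (A3), $\sqrt n\,\eta^2=o(\sqrt\ell)$. If $|\rho|\ge\sqrt\eta$, then $|\xi^\top\Xi\zeta|\le\sqrt\eta\,|\rho|$, and the claimed inequality follows. Assume now that $|\rho|<\sqrt\eta$.

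Put $\theta=1/(\kappa Md\ell)$, and form an auxiliary graph by joining $j$ and $l$ when $|\Sigma_{jl}|\ge\theta$. Its degrees are at most $\kappa^2/\theta^2$, because the rows of $\Sigma$ have Euclidean norm at most $\kappa$. Let $A'\cup\{i\}$, with $A'\subseteq A$, be the component of $i$ in the subgraph induced on $A\cup\{i\}$. Let $\xi'$ be the unit residual vector of $i$ given $A'$.

The vector $(\Sigma\xi')_A$ vanishes on $A'$, and its other entries are bounded by $\theta\|\xi'\|_1\le\theta\sqrt{M\kappa}$. The $\Sigma$-projection of $\xi'$ on the vectors supported on $A$ thus has $\Sigma$-norm at most $\kappa M\theta=1/(d\ell)$. Subtracting this projection and rescaling gives $\xi$, so $\|\xi-\xi'\|_\Sigma\le2/(d\ell)$. Define $\zeta'$ in the same way from $k$. Then, on $E_1$,
$$\sqrt n\,|\xi^\top\Xi\zeta-\xi'^\top\Xi\zeta'|\le\frac{4\eta\sqrt n}{d\ell}=o(1),\qquad |\xi'^\top\Sigma\zeta'|\le\delta:=\sqrt\eta+\frac4{d\ell}\to0 .$$

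A connected set of size at most $M$ containing a given node is traced by a walk of at most $2M$ steps from that node. Hence, as $A$ varies, at most $(1+\kappa^2/\theta^2)^{4M}\le e^{Ch}$ pairs $(\xi',\zeta')$ arise, and they are nonrandom. Let $Z_{ik}$ be the maximum of $\sqrt n\,|\xi'^\top\Xi\zeta'|/(1+\delta)$ over these pairs, or zero if there are none. The claimed inequality now follows from (4).

For the tail bound, a product of standard normal variables with correlation $\rho'$ has the law of $\{(1+\rho')G_1^2-(1-\rho')G_2^2\}/2$, with $G_1,G_2$ independent standard normal. Its centred log moment generating function at $|\gamma|<1/2$ is at most $(1+\rho'^2)\gamma^2/\{2(1-2|\gamma|)\}$. Bernstein's inequality gives, for $0\le x\le\eta$,
$$\bar P(|\xi'^\top\Xi\zeta'|>x)\le2\exp\Big\{-\frac{nx^2}{2(1+\delta^2+2x)}\Big\}\le 2\exp\Big\{-\frac{nx^2}{2(1+\delta)^2}\Big\}.$$
Values above $\eta$ do not occur on $E_1$. A union bound finishes the proof. □

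Put
$$z=\sqrt{2\log s}+\tfrac\varepsilon4\sqrt{2t},\qquad \mu=z+(1+\tfrac\varepsilon2)\sqrt{2t}=\sqrt n\,\lambda-\tfrac\varepsilon4\sqrt{2t}.$$
By (3), $z\le\mu/2$ and $\sqrt n\,\lambda=O(\sqrt t)$. Let $E_2$ be the event that $E_1$ holds and $Z_{ik}\le z$ for all pairs at distance at most two. There are at most $2s\Delta$ such pairs, so $\bar P(E_1\setminus E_2)\le e^{Ch-\varepsilon^2t/16}\to0$. On $E_2$, every $(i,k,A)$ listed in (A2) with $|A|\le M-2$ satisfies

$$\sqrt n\,|\hat\rho_{ik|A}|\ge\mu-Z_{ik}\ge\sqrt{2t}.\tag{5}$$

### A.2. Saturated DAGs

Call a node of a DAG *large* if it has at least $k_0$ parents. Call a DAG *saturated* if no missing true edge can be added, directed into a node that is not large, without creating a cycle.

Let $\mathcal H$ be saturated, with set of large nodes $B$. Fix an ordering $\prec$ in which the parents in $\mathcal H$ precede their children. Every true edge missing from $\mathcal H$ then has its later endpoint in $B$. Let $\mathcal H^\circ$ be $\mathcal H$ with all edges into $B$ removed.

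Say that $i$ is a *witness* for $k$ if $i\prec k$, the two nodes are not adjacent in $\mathcal H$, and $\mathcal D_0$ has either

- an unshielded collider $i-l-k$ with $l\in pa_k(\mathcal H)$, or
- an unshielded non-collider $i-l-k$ with $k\prec l$.

Let $W_k$ be the set of witnesses for $k$. The definition has two consequences.

**(W1)** If $i\in W_k$ and $pa_k(\mathcal H)\subseteq A\subseteq\{j:j\prec k\}\setminus\{i\}$, then $(i,k,A)$ is listed in (A2).

**(W2)** If $i\prec k$ and $i-l-k$ is an unshielded triple of both $\mathcal D_0$ and $\mathcal H$, with different statuses, then $i\in W_k$. Indeed, if it is a collider in $\mathcal H$ then $k\prec l$, and otherwise $l\in pa_k(\mathcal H)$.

Call $k$ *tested* if $k\notin B$ or $|W_k|\ge K(|pa_k(\mathcal H)|+1)$. We use the following counts:

- $b_1$ is the number of false edges of $\mathcal H^\circ$ joining nodes at distance two, and $b_2$ is the number of its other false edges;
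- $f$ is the number of edges of $\mathcal H$ into $B$;
- $v$ is the sum of $|W_k|$ over tested nodes;
- $u$ is the number of true edges whose later endpoint lies in $B$.

Put $\omega_1=b_1+f+v$ and $\omega=\omega_1+b_2$. The untested nodes have at most $2Kf$ witnesses in total. Also $|B|\le f/k_0$ and $|\mathcal H^\circ|-|\mathcal D_0|=b_1+b_2-u$.

**Lemma A.3.**

*i) $u+|B|\le\omega_1/8$.*

*ii) The saturated DAGs with given $(b_1,b_2,f,v,|B|)$ lie in at most $e^{Ch\omega}p^{2b_2+\omega_1+|B|}$ classes. If $\omega=0$, then $\mathcal H\in[\mathcal D_0]$.*

*iii) One can pass from $\mathcal D_0$ to $\mathcal H^\circ$ by covered reversals and at most $Cd\omega$ additions or deletions of single edges, through DAGs of in-degree less than $M$.*

*Proof.* i) For $j\in B$, let $c_j$ be the number of its children in $\mathcal D_0$ that precede it, and let $c=\sum_{j\in B} c_j$. Then $u\le d|B|+c$.

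Among the pairs of these $c_j$ children, at most $dc_j$ are true edges. Every other pair is an edge counted by $b_1$ or $f$, or a witness pair. A pair has at most $d$ common parents in $\mathcal D_0$. Therefore
$$\sum_{j\in B}\binom{c_j}2\le dc+d(\omega_1+2Kf),\qquad\text{so}\qquad\sum_{j\in B}c_j^2\le3dc+5Kd\omega_1 .$$
By the Cauchy–Schwarz inequality and $d|B|\le10^{-7}\omega_1$, we get $c^2\le10^{-7}\omega_1(3c+4000\,\omega_1)$. Hence $c\le\omega_1/40$, which proves i).

ii) Record the false edges of $\mathcal H^\circ$ with their directions, the witness pairs of the tested nodes, the set $B$, and the parent sets of the nodes in $B$. The number of possible records is at most
$$p^{2b_2}(p\Delta^2)^{b_1+v}p^{|B|}(2p)^f .$$

Let $T$ consist of the endpoints of all recorded edges, of all witness pairs, and of the $u$ true edges. Apart from recorded nodes, $T$ contains at most $u+2Kf\le C\omega$ nodes. These are within distance two of $B$, so they come from a known pool of at most $2\Delta^2\omega$ nodes. Weighting each subset of the pool by $\Delta^{-2}$ per element shows that there are at most $\Delta^{2C\omega}(1+\Delta^{-2})^{2\Delta^2\omega}\le e^{Ch\omega}$ choices for $T$. Record $T$ and the parent sets of the nodes in $T\setminus B$. Their false incoming edges are already known, so this multiplies the count by at most $(\Delta+1)^{k_0|T|}\le e^{Ch\omega}$.

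The record determines the skeleton of $\mathcal H$, because every false or missing edge has both endpoints in $T$. Consider an unshielded triple $i-l-k$ of $\mathcal H$. If $l\in T$, or if both ends are in $T$, its status can be read from the recorded parent sets. Otherwise both its edges are true, and its ends form neither a true edge nor a witness pair. By (W2) its status is the same as in $\mathcal D_0$. So the record determines $[\mathcal H]$. If $\omega=0$, then $T$ is empty and $[\mathcal H]=[\mathcal D_0]$.

iii) First delete the $u$ true edges from $\mathcal D_0$. The remaining skeleton $\mathcal E$ consists of the true edges of $\mathcal H^\circ$.

Next take an ordering $\prec_0$ in which the parents in $\mathcal D_0$ precede their children, and convert it to $\prec$ by insertion sort. That is, take the nodes in $\prec_0$ order, and move each one backwards, by swaps of consecutive nodes, to its place among those already taken. At each stage direct $\mathcal E$ by the current ordering. Each pair is swapped at most once. Hence the parents of $j$ always lie in $pa_j(\mathcal D_0)\cup pa_j(\mathcal H^\circ)$, which has fewer than $d+k_0$ elements.

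A swap either leaves the DAG unchanged or reverses one edge. If that edge is not covered, some earlier node is adjacent to exactly one of its endpoints, and the unshielded triple so formed changes status.

Each unshielded triple of $\mathcal E$ changes status at most once. To see this, note that it is a collider exactly when its centre is the last of its three nodes. The $\prec_0$-last of the three stays last until its own turn to move. During that turn the identity of the last node changes at most once, and afterwards the relative order of the three is final.

So the number of non-covered reversals is at most the number of unshielded triples of $\mathcal E$ whose statuses under $\prec_0$ and $\prec$ differ. The ends of such a triple form a deleted true edge, a false edge of $\mathcal H$, or, by (W2), a witness pair. There are at most $C\omega$ such pairs. The centre is a parent of one of the ends in $\mathcal D_0$ or in $\mathcal H^\circ$, which leaves at most $2(d+k_0)$ centres per pair. Hence there are at most $Cd\omega$ non-covered reversals. Replace each by a deletion followed by an addition. Finally, add the $b_1+b_2$ false edges of $\mathcal H^\circ$. □

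### A.3. Tests and change of measure

Let $T_{\mathcal H}$ be the event that, for every tested $k$ with $W_k\neq\emptyset$,

$$\hat\Sigma_{k|A\cup W}\le e^{-1.8\,t|W|/n}\,\hat\Sigma_{k|A},\tag{6}$$

where $A=pa_k(\mathcal H)$ and $W=W_k$.

**Lemma A.4.**

*i) With $\bar P$-probability tending to one, $T_{\mathcal H}$ holds for all saturated $\mathcal H$ simultaneously.*

*ii) If under $Q$ the rows of $Y$ are i.i.d. from a nondegenerate centred Gaussian law that is Markov with respect to $\mathcal H$, then $Q(T_{\mathcal H})\le e^{-3tv/4}$.*

*Proof.* Write $r=|W|$. Adding the witnesses one at a time expresses $\Sigma_{k|A\cup W}/\Sigma_{k|A}$ as a product of $r$ factors of the form $1-\rho^2$, and likewise for $\hat\Sigma$. By (W1), condition (A2) applies to each factor. Since $n\lambda^2\ge2t$,

$$\kappa^{-2}\le\Sigma_{k|A\cup W}/\Sigma_{k|A}\le e^{-2tr/n}.\tag{7}$$

In particular $r\le n(\log\kappa)/t\le n/100$, provided $C_0\ge100$. For a tested node we have $|A|<k_0$ or $|A|\le r$, so $|A|+r\le n/50$.

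i) If $r<K(|A|+1)$, then $k\notin B$ and $|A|+r\le M-2$. On $E_2$, inequality (5) applies to each factor and gives (6).

For the other case we use a tail bound. Let $X,X'$ hold $n'$ independent observations of a standard normal pair with correlation $\rho=\tanh\gamma\ge0$. Put $\tilde\rho=2X^\top X'/(\|X\|^2+\|X'\|^2)$, so that the uncentred sample correlation satisfies $|\hat\rho|\ge|\tilde\rho|$. The ratio
$$\frac{1+\tilde\rho}{1-\tilde\rho}=\frac{\|X+X'\|^2}{\|X-X'\|^2}$$
is $e^{2\gamma}$ times a ratio of independent $\chi^2_{n'}$ variables. Chernoff's bound gives $P(\operatorname{artanh}\tilde\rho\le\gamma-x)\le(\cosh x)^{-n'}$ for $x\ge0$. The function $x\mapsto\sqrt{2\log\cosh x}$ is increasing on $[0,\infty)$, and it is subadditive because its ratio to $x$ decreases. At $x=\operatorname{artanh}|\rho|$ it equals $\psi(\rho):=\sqrt{-\log(1-\rho^2)}$. Therefore

$$P\{\psi(\hat\rho)\le\psi(\rho)-x\}\le e^{-n'x^2/2},\qquad x\geq 0.\tag{8}$$

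Projecting on the orthogonal complement of $Y_A$ shows that (8) also holds for partial correlations given $A$, with $n'=n-|A|$.

Now fix any $(k,A,W)$ satisfying (7), with $r\ge K(|A|+1)$ and all nodes of $W$ at distance two from $k$. The population regression provides a fixed linear combination of the variables in $W$ whose partial correlation $\rho$ with $k$ given $A$ satisfies $\psi(\rho)^2\ge2tr/n$. Its sample version satisfies $1-\hat\rho^2\ge\hat\Sigma_{k|A\cup W}/\hat\Sigma_{k|A}$. Apply (8) with $x=\sqrt{2tr/n}/20$ and $n'\ge n/2$. It shows that (6) fails with probability at most $e^{-tr/800}$.

For given $r$ there are at most $p^{r/K}\Delta^{2r}\le e^{tr/1600+2hr}$ such triples $(k,A,W)$. The sum of the failure probabilities over all of them and all $r\ge1$ tends to zero when $C_0$ is large.

ii) Condition on the columns that precede $k$. Under $Q$, the residual of $Y_k$ on $Y_A$ is spherical Gaussian in dimension $n-|A|$. Hence $\hat\Sigma_{k|A\cup W}/\hat\Sigma_{k|A}$ is a product of $r$ independent $\mathrm{Beta}(x_j,1/2)$ variables, with $x_j=(n-|A|-j)/2\in[0.49n,0.5n]$. The moment of order $-0.45n$ of such a variable is
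$$\frac{\Gamma(x_j-0.45n)\,\Gamma(x_j+\frac12)}{\Gamma(x_j-0.45n+\frac12)\,\Gamma(x_j)}=(1+o(1))\sqrt{\frac{x_j}{x_j-0.45n}}\le4 .$$
By Markov's inequality, (6) has conditional probability at most $4^re^{-0.81tr}\le e^{-3tr/4}$. The event (6) involves only $k$ and its predecessors, so these bounds multiply along $\prec$. □

**Lemma A.5.** *For every saturated $\mathcal H$,*
$$\bar E\big[R(\mathcal H)\,1_{E_1\cap T_{\mathcal H}}\big]\le\exp\Big\{Ch\omega-tb_2-\tfrac{3t}4\,\omega_1+tu+\tfrac t4|B|\Big\}.$$

*Proof.* Follow the sequence of Lemma A.3 iii), and then restore the parent sets of the nodes in $B$, one node at a time. This leads from $\mathcal D_0$ to $\mathcal H$. Apart from covered reversals there are $N\le Cd\omega$ moves. Move $q$ replaces the parent set $A_q$ of a node $j_q$ by a set $A'_q$. By compatibility,
$$\frac{m(Y|\mathcal H)}{m(Y|\mathcal D_0)}=\prod_{q=1}^N\frac{m(j_q|A'_q)}{m(j_q|A_q)} .$$

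Apply Lemma A.1 i) to all denominators, and both parts of Lemma A.1 to all numerators except the last $|B|$. Those last numerators are, by definition, averages of kernels with respect to the prior. We obtain a nonrandom probability measure $\Pi$ on sequences of kernels $(\phi_1,\dots,\phi_N)$ such that, on $E_1$,

$$\frac{m(Y|\mathcal H)}{m(Y|\mathcal D_0)}\le e^{Ch\omega}\,n^{(u-b_1-b_2+|B|)/2}\int\prod_{q=1}^N\frac{\phi_q(Y_{j_q}|Y_{A'_q})}{L(j_q|A_q)}\,d\Pi .\tag{9}$$

Fix $(\phi_1,\dots,\phi_N)$. Starting from the true density $g_0$ of $Y$, we construct densities of i.i.d. centred Gaussian rows, each Markov with respect to the current DAG.

- At a covered reversal, keep the density. It is Markov with respect to the new DAG as well.
- At move $q$, factorize the current density along the current DAG, and replace the kernel of node $j_q$ by $\phi_q$.

The replaced kernel is at most $L(j_q|A_q)$ at almost every $Y$. The final density $g_N$ is therefore Markov with respect to $\mathcal H$, and
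$$g_0(Y)\prod_{q=1}^N\frac{\phi_q(Y_{j_q}|Y_{A'_q})}{L(j_q|A_q)}\le g_N(Y).$$
By Lemma A.4 ii), the integral of the left side over $T_{\mathcal H}$ is at most $e^{-3tv/4}$. Insert this in (9) by Fubini's theorem, and multiply by $w^{b_1+b_2-u+f}$. The result follows from $w/\sqrt n=e^{-t}$ and (3). □

### A.4. Proofs of the main results

*Proof of Theorem 3.1.*

**Saturated classes.** In each class other than $[\mathcal D_0]$ that contains a saturated DAG, fix one such DAG and an ordering. Let $\mathcal S$ be the resulting set of DAGs. Each has $\omega\ge1$.

By Lemmas A.3 and A.5, and by (3), the members of $\mathcal S$ with given $(b_1,b_2,f,v,|B|)$ contribute to $\bar E\sum_{\mathcal S}4^\omega R(\mathcal H)1_{E_1\cap T_{\mathcal H}}$ at most
$$\exp\Big\{Ch\omega-(t-2\ell)b_2-\tfrac t4\omega_1+t(u+|B|)\Big\}\le\exp\Big\{-\omega\Big(\frac{\varepsilon t}8-Ch\Big)\Big\}.$$
Here we used $t-2\ell\ge\varepsilon t/3$. At most $(\omega+1)^5$ tuples correspond to each $\omega$, so the total tends to zero when $C_0$ is large. By Markov's inequality and Lemma A.4 i),

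$$\sum_{\mathcal H\in\mathcal S}4^{\omega(\mathcal H)}R(\mathcal H)\xrightarrow{\bar P}0 .\tag{10}$$

**Reduction to saturated classes.** Choose a DAG $\mathcal D$ in each class. Add missing true edges one at a time, each directed into a node that is not large and without creating a cycle, until a saturated DAG $\mathcal D^+$ is reached. Let $J$ be the set of added edges.

On $E_2$, consider the addition of $i\to j$ when $j$ has parent set $A$. By Lemma A.1 i) and (5), the value of $R$ before the addition, divided by its value afterwards, is
$$\frac{m(j|A)}{w\,m(j|A\cup\{i\})}\le e^{t+Ch}(1-\hat\rho_{ij|A}^2)^{n/2}\le\exp\{t+Ch-(\mu-Z_{ij})^2/2\}.$$

Next we count the classes $[\mathcal D]$ that give the same $[\mathcal D^+]$ and the same undirected set $J$. Such a class is determined by the directions of the edges in $J$ and by the sets $pa_j(\mathcal D)$ at their heads. Indeed, the skeleton is known. An unshielded triple of $\mathcal D$ whose ends are not joined in $J$ has the same status in $\mathcal D^+$. If its ends are joined by an added edge $i\to j$, acyclicity of $\mathcal D^+$ shows that it is a collider exactly when its centre is not in $pa_j(\mathcal D)$.

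If $x_j$ false edges meet a head $j$, there are at most $(\Delta+1)^{k_0}2^{x_j}$ choices for $pa_j(\mathcal D)$. The number of false edges is a class invariant. It is at most the value of $\omega$ for the chosen representative of $[\mathcal D^+]$, with $\omega=0$ for $[\mathcal D_0]$. So there are at most $4^\omega e^{Ch|J|}$ such classes. Summing over $J$ and $[\mathcal D^+]$ gives, on $E_2$,

$$\sum_{[\mathcal D]}R(\mathcal D)\le\Big(1+\sum_{\mathcal H\in\mathcal S}4^{\omega(\mathcal H)}R(\mathcal H)\Big)\prod_{e}(1+X_e),\qquad X_e=e^{t+Ch-(\mu-Z_e)^2/2},\tag{11}$$

where $e$ ranges over the true edges.

**The missing edges.** For $0\le Z\le z\le\mu/2$ we have
$$(\mu-Z)^2\ge(\mu-z)^2+z^2-Z^2\ge2(1+\varepsilon)t+2\log s-Z^2 .$$
Integrating the tail bound of Lemma A.2 gives $\bar E[e^{Z_e^2/2}1_{E_2}]\le e^{Ch}(1+z^2)$. Since $z^2\le4t$,
$$\bar E\Big[1_{E_2}\sum_eX_e\Big]\le(1+4t)\,e^{Ch-\varepsilon t}\to0 .$$
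Together with (10), this shows that the right side of (11) tends to one in probability. The class $[\mathcal D_0]$ contributes exactly one to the left side, so the sum over the other classes tends to zero. Statements i) and ii) follow at once. □

*Proof of Proposition 3.2.* Under the uniform prior, the estimator with the greatest probability of success maximizes the likelihood. It therefore chooses the $s$ disjoint pairs with the largest sum of the scores
$$\Lambda_{ij}=Y_i^\top Y_j-\tfrac\lambda2(\|Y_i\|^2+\|Y_j\|^2).$$
It fails if some pair of isolated nodes scores higher than some true edge. We have $\lambda\to0$ and $\max_i|\,\|Y_i\|^2-n|=O_P(\sqrt{n\log p})$. Hence, uniformly in $i,j$,
$$\Lambda_{ij}=Y_i^\top Y_j-\lambda n+o_P(\sqrt{n\log p}).$$

On the true edges, $Y_i^\top Y_j=\lambda\|Y_i\|^2+\sqrt{1-\lambda^2}\,\|Y_i\|G_{ij}$, with independent standard normal $G_{ij}$. The smallest value of $Y_i^\top Y_j/\sqrt n$ over these edges is therefore at most
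$$\sqrt n\,\lambda-\sqrt{2\log s}+o_P(\sqrt{\log p})\le(2-2\varepsilon+o_P(1))\sqrt{\log p}.$$

There are at least $p/2$ isolated nodes. By rotation invariance their uncentred sample correlations are pairwise independent, a fact also used by Cai and Jiang (2012). Each has the law of $G/\sqrt{G^2+\chi^2_{n-1}}$, with independent terms and $G$ standard normal. It exceeds $x=(2-\varepsilon)\sqrt{\log p/n}$ with probability at least
$$P(\chi^2_{n-1}\le n)\,P\big(G>x\sqrt{n/(1-x^2)}\big)=p^{-(2-\varepsilon)^2/2+o(1)} .$$
The number of exceedances has mean tending to infinity and variance at most its mean. So, with probability tending to one, some isolated pair has $Y_i^\top Y_j/\sqrt n\ge(2-\varepsilon-o(1))\sqrt{\log p}$, and the estimator fails. □

*Proof of Proposition 3.4.* With $k=|A|$,
$$m_F(j|A)=\pi^{-(n-n_0)/2}\,\frac{\Gamma(\frac{n+k}2)}{\Gamma(\frac{n_0+k}2)}\Big(\frac{n_0}n\Big)^{k/2}\frac{(n_0\hat\Sigma_{j|A})^{(n_0+k)/2}}{(n\hat\Sigma_{j|A})^{(n+k)/2}} .$$
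Since $1\le n_0\le d$, Stirling's formula gives Lemma A.1 i) for $m_F$, with error $O(d\log(2d\kappa))$. Invariance under covered reversals holds for the same algebraic reason as for (1).

The proof of Theorem 3.1 used only one further property of $m$: at large nodes it is an average of kernels. Here saturation adds at most $\Delta=d$ parents to each node, so $\mathcal S$ may be taken to consist of DAGs of in-degree at most $2d<k_0$. No large node occurs, and the proof applies unchanged. □
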